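# Algorithmic Information That Cannot Be Cloned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levin defined the mutual information of two objects as their deficiency of independence. For $n$ qubit states this gives a quantity $\mathbf J$, which uses all lower computable tests, and Epstein's quantity $\mathbf I\le \mathbf J$, which uses product tests. We determine how far apart they can be, and show that the difference resists copying. Up to additive constants, $\mathbf J\le(2n+\mathbf I)/3$ for all states, and some pure state has self information $\mathbf I=0$ and $\mathbf J=2n/3$. For rational states with logarithmic information about the halting sequence, the largest gap is $n/2\pm O(\log n)$. A random pure state shares about $n/2$ bits with its complex conjugate. On average, and up to a constant, no channel distributes these bits among $n$ qubit receivers better than by handing the state to one of them. For every pair of states, relativized to the apparatus, the excess of $\mathbf J$ over $\mathbf I$ is lost when one state is measured, or is broadcast to $2^{4n}$ receivers. We also show that every state is typical of the universal semi-density matrix, answering a question of Epstein.

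## 1 Introduction

An unknown quantum state cannot be copied [Wootters and Zurek, 1982]. An algorithmic form of this principle was given in [Epstein, 2019], using a notion $\mathbf I$ of mutual information between individual states. Two states produced from one input share at most the self information of that input, and for most inputs this is $O(1)$. So most states fail to duplicate information because they have none. Basis states can have much information, but they can be copied. This leaves open whether a state can hold algorithmic information that cannot be copied.

In this paper we show that it can, and we find how much. We use the definition of information in [Levin, 1984]. Let $\mathbf J(\sigma:\rho)$ be the deficiency of randomness of $\sigma\otimes\rho$ with respect to two independent universal sources. This quantity was mentioned in [Epstein, 2019] and then replaced by $\mathbf I$, which keeps only the tests of product form. The two agree on basis states. We show that on other states they can be very far apart, although $\sigma\otimes\rho$ is never entangled.

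For states of $n$ qubits, and up to additive constants, the main results are as follows.

1. All states satisfy $\mathbf I\le\mathbf J\le(2n+\mathbf I)/3$. Some pure state $\chi$ has $\mathbf I(\chi:\chi)=0$ and $\mathbf J(\chi:\chi)=2n/3$.
2. A pair of rational states whose description has $h$ bits of information about the halting sequence satisfies $\mathbf J\le (n+\mathbf I)/2+5h+2\log n$.
3. Most pure states $\psi$ have $\mathbf I(\psi:\bar\psi)=0$ and $\mathbf J(\psi:\bar\psi)=n/2$, where $\bar\psi$ is the complex conjugate. The same holds for most states with amplitudes $\pm2^{-n/2}$, for which this is self information.
4. Let $\mathcal E$ be any channel from one $n$ qubit register to $M$ such registers, with marginals $\mathcal E_i$. For the uniform distribution $\Lambda$ on pure states,
$$\int\sum_{i=1}^M2^{\mathbf J(\mathcal E_i\psi\,:\,\bar\psi)}\,d\Lambda=O(2^{n/2}+M).$$

In the last statement, true copies would give order $M2^{n/2}$. The bound is attained by giving the state to one receiver and blank registers to the rest. Precise versions of the four statements are Theorems 4, 5, 3 and 8.

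The upper bounds come from a tail bound on the total weight of the tests that take a large value on a given state. The lower bounds use entangled tests, which have to avoid the states of high universal probability. Knowing the universal matrix to within $\delta$ costs $\log(1/\delta)$ bits. The unknown part enters once for each register, so it contributes only $\delta^2$ to the mean of the test. This accounts for the exponents $1/2$ and $2/3$.

We also prove that $\mathbf J$ obeys conservation inequalities. For every pair of states, relativized to the apparatus, at most $\mathbf I$ bits survive a measurement of one state, or reach the average receiver of a large enough broadcast (Theorems 6 and 7).

## 2 Related Work

Background on Kolmogorov complexity is in [Li and Vitányi, 2008]. Information was defined as deficiency of independence in [Levin, 1984], where every sequence is also shown to be typical of the universal distribution. Our Theorem 1 is the quantum counterpart of that fact. The universal semi-density matrix is due to [Gács, 2001], as is the device of approximating it from the leading digits of its trace.

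The closest work is [Epstein, 2019] and its sequels. They show that $\mathbf I$ is conserved under quantum operations and bounds, up to lower order terms, the information between measurement outcomes; see the survey [Epstein, 2024]. A variant with upper computable tests appears in [Epstein, 2021] and is not treated here. We know of no earlier separation of $\mathbf I$ from $\mathbf J$. The use of information about the halting sequence to exclude exotic objects follows [Levin, 2013] and [Epstein, 2023].

There are related phenomena for ensembles. Joint measurements can outperform local ones on product states [Bennett et al., 1999], and antiparallel spins behave differently from parallel ones [Gisin and Popescu, 1999]. Nonclassical correlations cannot be broadcast locally [Piani et al., 2008]. The von Neumann mutual information available to many receivers is at most what a measurement provides [Brandão et al., 2015]. Theorem 7 is an algorithmic analogue of this last result.

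## 3 Conventions and Kolmogorov Complexity Tools

Logarithms are binary. The relations $<^+,>^+,=^+$ hold up to an additive constant, and $<^*,>^*,=^*$ up to a positive constant factor. Constants do not depend on $n$ or on the states.

Prefix complexity is $\mathbf K(x/y)$, and universal probability is $\mathbf m(x/y)=^*2^{-\mathbf K(x/y)}$. A statement is *relativized* to a finite object if the universal machine is given that object in every term of the statement. Throughout, $n\ge1$ and $N=2^n$, and all algorithms receive $n$. We write $w(q)=\mathbf m(q/n)$, and $w_s$ for a computable nondecreasing approximation of $w$ with rational values and finite support.

We use the following observation three times.

**Advice.** Let $\alpha\in(0,2]$ be the limit of a computable nondecreasing rational sequence $\alpha_s$. From $b$ and $b+1$ further bits one can find $s$ with $\alpha-\alpha_s\le2^{-b}$. The bits encode the largest integer $a$ with $a2^{-b}<\alpha$, and one waits until $\alpha_s>a2^{-b}$.

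## 4 Quantum States

A *register* is the space $\mathcal Q_n=\mathbb C^N$. Hermitian matrices are ordered by positive semidefiniteness. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. On two registers, $\operatorname{Tr}_1$ and $\operatorname{Tr}_2$ trace out the first and the second. A *state* is a density matrix. A *semi-density matrix* is positive semidefinite with trace at most 1. A matrix is *separable* if it is a sum of matrices $A\otimes B$ with $A,B\ge0$. A *channel* is a completely positive trace preserving map.

For a unit vector $|\psi\rangle$ we write $\psi=|\psi\rangle\langle\psi|$, and $\bar\psi$ for its entrywise conjugate. For a matrix $W$, let $|W\rangle=\sum_{i,j}W_{ij}|i\rangle|j\rangle$. Then
$$\langle W|A\otimes B|W\rangle=\operatorname{Tr}W^*AWB^T .$$
The maximally entangled state is $\Phi=|I\rangle\langle I|/N$.

A vector, matrix or linear map is *elementary* if its entries have rational real and imaginary parts. A program $q$ *lower computes* $T_q$ if it outputs a nondecreasing sequence of elementary positive semidefinite matrices with limit $T_q$. As in [Epstein, 2024], there is no bound on their traces. For an arbitrary program $q$, let $T_{q,s}$ be its last output within $s$ steps and before any violation of this format, or $0$ if there is none.

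Let $\mu$ be the universal semi-density matrix on one register, with computable nondecreasing elementary approximations $\mu_s\ge0$.

**Theorem** ([Gács, 2001], Theorem 2). *If a fixed algorithm lower computes a semi-density matrix $\nu$ from $x$ and $n$, then $\mathbf m(x/n)\nu<^*\mu$.*

In particular $I/N<^*\mu$ and $\mu^T<^*\mu$.

A *sign state* is a pure state whose amplitudes are all $\pm N^{-1/2}$. Let $\Lambda$ be the uniform distribution on all pure states, and $\Lambda_\pm$ the uniform distribution on sign states. Both have mean $I/N$. If $\pi$ swaps two registers, then
$$\int\psi\otimes\bar\psi\,d\Lambda=\frac{I+N\Phi}{N(N+1)},\qquad
\int\psi\otimes\bar\psi\,d\Lambda_\pm=\frac{I+\pi+N\Phi-2\sum_i|ii\rangle\langle ii|}{N^2}.$$
For $A,B\ge0$ we have $N\operatorname{Tr}\Phi(A\otimes B)=\operatorname{Tr}AB^T\le\operatorname{Tr}A\operatorname{Tr}B$. So either of the two integrals, denoted $\tau$, satisfies
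$$\tau\le\frac{2I+N\Phi}{N^2},\qquad \operatorname{Tr}S\tau\le\frac{3\operatorname{Tr}S}{N^2}\quad\text{for separable }S.\tag{1}$$

## 5 Deficiency of Randomness and Information

For a semi-density matrix $\gamma$, a *$\gamma$-test* is a lower computable $T$ with $\operatorname{Tr}T\gamma\le1$. Following [Epstein, 2019], put
$$\mathfrak T_\gamma=\sum_{q:\ T_q\text{ is a }\gamma\text{-test}}w(q)T_q,\qquad \mathbf d(\omega|\gamma)=\log\operatorname{Tr}\mathfrak T_\gamma\omega .$$
An unqualified *test* is a $\mu\otimes\mu$-test. Let $\mathcal V$ be the set of programs for tests, and let $\mathfrak T=\mathfrak T_{\mu\otimes\mu}$. Let $\mathfrak C$ be the part of this sum that comes from *product tests*, those of the form $A\otimes B$. Since $I/N<^*\mu$, there is an integer constant $c_0$ with
$$\operatorname{Tr}T\le c_0N^2\quad\text{for every test }T.\tag{2}$$

**Proposition 1.** *Let $p\ge0$ be lower computable with $\sum_xp(x)=O(1)$, and let a fixed algorithm map indices $x$ to programs $q_x$. Let $\mathcal S$ be any set of indices, enumerable or not, for which $T_{q_x}$ is a $\gamma$-test. Then $\sum_{x\in\mathcal S}p(x)T_{q_x}<^*\mathfrak T_\gamma$. The same holds for product tests and $\mathfrak C$.*

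*Proof.* The function $q\mapsto\sum\{p(x):q_x=q\}$ is lower computable with bounded sum, so it is $<^*w(q)$. ∎

Whether $\mathbf d(\rho|\mu)$ is bounded was asked in Section 8 of [Epstein, 2019]. It is.

**Theorem 1 (Typicality).** *$\mathfrak T_\mu=^*I$. Thus $\mathbf d(\rho|\mu)=^+0$ for every state $\rho$.*

*Proof.* The identity is a $\mu$-test, which gives the lower bound. For the upper bound, fix an integer $c$. We enumerate a matrix $\nu$ and numbers $b_q\in[0,1]$, all initially zero. Go through all triples $(F,\rho,s)$, where $F$ is a finite set of programs and $\rho$ is an elementary state. Act on a triple if
$$\sum_{q\in F}w_s(q)\operatorname{Tr}T_{q,s}\rho>2^c .$$
To act, take the largest $\epsilon\ge0$ such that $b_q+\epsilon\operatorname{Tr}T_{q,s}\rho\le1$ for all $q\in F$. Replace these $b_q$ by the left sides, and add $\epsilon\rho$ to $\nu$. After the action, some $q\in F$ has $b_q=1$.

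An action raises $\sum_qw(q)b_q$ by at least $2^c\epsilon$, and this sum never exceeds 1. So $\operatorname{Tr}\nu\le2^{-c}$, and $\mathbf m(c/n)2^c\nu<^*\mu$. Since $\mathbf m(c/n)>^*c^{-2}$, a large constant $c$ gives $\nu\le\mu/2$ for all $n$.

If $T_q$ is a $\mu$-test, then always $b_q\le\operatorname{Tr}T_q\nu\le1/2$. So we never act on a set $F$ consisting of programs for $\mu$-tests. Taking limits in $F$ and $s$ gives $\operatorname{Tr}\mathfrak T_\mu\rho\le2^c$ for elementary $\rho$, and hence for all $\rho$. ∎

### 5.1 Information

**Definition 1.** For semi-density matrices $\sigma$ and $\rho$ on one register,
$$\mathbf I(\sigma:\rho)=\log\operatorname{Tr}\mathfrak C(\sigma\otimes\rho),\qquad
\mathbf J(\sigma:\rho)=\log\operatorname{Tr}\mathfrak T(\sigma\otimes\rho)=\mathbf d(\sigma\otimes\rho|\mu\otimes\mu).$$

Both are symmetric up to a constant. Let $D_\rho=\operatorname{Tr}_2[\mathfrak T(I\otimes\rho)]$, so that $2^{\mathbf J(\sigma:\rho)}=\operatorname{Tr}D_\rho\sigma$.

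**Corollary 1.** *For states $\sigma$ and $\rho$, we have $0\le D_\rho\le\operatorname{Tr}_2\mathfrak T<^*NI$ and $0<^+\mathbf I(\sigma:\rho)\le\mathbf J(\sigma:\rho)<^+n$.*

*Proof.* If $T$ is a test, then $\operatorname{Tr}T(\mu\otimes I/N)<^*1$. So a constant multiple of $\operatorname{Tr}_2T/N$ is a $\mu$-test. Proposition 1 and Theorem 1 give $\operatorname{Tr}_2\mathfrak T<^*NI$. The rest holds because $0\le\rho\le I$ and $I\otimes I$ is a product test. ∎

Conservation does not require the tests to be products.

**Proposition 2 (Conservation of Information).** *Relativized to elementary channels $\mathcal E$ and $\mathcal F$ from $n$ to $n'$ qubits, $\mathbf J(\mathcal E\sigma:\mathcal F\rho)<^+\mathbf J(\sigma:\rho)$.*

*Proof.* Let $\mu'$ be the universal matrix on $n'$ qubits. Then $\mathcal E\mu<^*\mu'$ and $\mathcal F\mu<^*\mu'$. If $T$ is a $\mu'\otimes\mu'$-test, then $(\mathcal E^*\otimes\mathcal F^*)T$ is lower computable, by complete positivity. A constant multiple of it is a $\mu\otimes\mu$-test. Apply Proposition 1. ∎

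In particular, the no-cloning inequality of [Epstein, 2019] holds for $\mathbf J$. If an elementary unitary maps $|\psi\rangle|0^n\rangle$ to $|\phi\rangle|\varphi\rangle$, then relativized to it, $\mathbf J(\phi:\varphi)<^+\mathbf J(\psi:\psi)$.

### 5.2 Tail Bound

For a state $\omega$ on two registers and $R>0$, let
$$t_\omega(R)=\sum\{w(q):q\in\mathcal V,\ \operatorname{Tr}T_q\omega>R\}.$$

**Theorem 2 (Tail Bound).**

1. *If $\omega=\sigma\otimes\rho$, then $t_\omega(R)<^*R^{-1/2}$.*
2. *For every state $\omega$, $t_\omega(R)<^*(N/R)^{1/2}$.*

*Proof.* (1) Fix an integer $c$. We enumerate a matrix $\nu$, initially zero, and mark programs. Go through all tuples $(F,\sigma,\rho,\epsilon,s)$, where $F$ is a finite set of programs, $\sigma$ and $\rho$ are elementary states, and $\epsilon>0$ is rational. Suppose that no member of $F$ is marked, and that
$$\sum_{q\in F}w_s(q)>2^c\epsilon,\qquad \epsilon^2\operatorname{Tr}T_{q,s}(\sigma\otimes\rho)>1\ \text{ for all }q\in F.\tag{3}$$
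Then mark all of $F$, and add $\epsilon(\sigma+\rho)$ to $\nu$.

The marked sets are disjoint, so $\operatorname{Tr}\nu\le2^{1-c}$. As in Theorem 1, a large constant $c$ gives $\nu\le\mu$. A marked program then has $\operatorname{Tr}T_{q,s}(\mu\otimes\mu)>1$, because $\nu\otimes\nu\ge\epsilon^2\sigma\otimes\rho$. So no member of $\mathcal V$ is ever marked, and hence no tuple with $F\subseteq\mathcal V$ satisfies (3).

If $t_{\sigma\otimes\rho}(\epsilon^{-2})>2^c\epsilon$ held for some states, then a finite $F\subseteq\mathcal V$, a large $s$ and nearby elementary states would satisfy (3). So $t_{\sigma\otimes\rho}(\epsilon^{-2})\le2^c\epsilon$. Take a rational $\epsilon$ between $R^{-1/2}$ and $2R^{-1/2}$.

(2) We replace $\omega$ by a random product state. Write $\omega=\sum_{k,l}|k\rangle\langle l|\otimes\omega_{kl}$ in an eigenbasis of $\operatorname{Tr}_2\omega$. Let $g_k=(a_k+\mathrm ib_k)/\sqrt2$, where $a_k,b_k$ are independent uniform signs, and let $|g\rangle=\sum_kg_k|k\rangle$. Put
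$$Z=\frac{|g\rangle\langle g|}{N}\otimes\sum_{k,l}\bar g_kg_l\,\omega_{kl}.$$
Both factors are states. Since $\mathbb Eg_k=\mathbb Eg_k^2=0$ and $|g_k|=1$,
$$N\,\mathbb EZ=\omega+\sum_{k\ne l}|k\rangle\langle k|\otimes\omega_{ll}\ \ge\ \omega .$$

Let $T$ be a test with $\operatorname{Tr}T\omega>R$. Then $f=\operatorname{Tr}TZ$ is a nonnegative polynomial of degree at most 4 in the signs, with $\mathbb Ef>R/N$. By the hypercontractive inequality of [Bonami, 1970], real polynomials of this degree satisfy $\mathbb Ef^4\le9^4(\mathbb Ef^2)^2$. Hölder's inequality gives $(\mathbb Ef^2)^3\le(\mathbb Ef)^2\,\mathbb Ef^4$, so $\mathbb Ef^2\le9^4(\mathbb Ef)^2$. By the Paley–Zygmund inequality, $f>R/(2N)$ with probability at least $9^{-4}/4$. Summing over programs and using part (1),
$$t_\omega(R)<^*\mathbb E\,t_Z\big(R/(2N)\big)<^*(N/R)^{1/2}.\qquad∎$$

**Corollary 2.** *If $0\le\omega\le\lambda\,\mu\otimes\mu$, then $\operatorname{Tr}\mathfrak T\omega<^*\sqrt{N\lambda\operatorname{Tr}\omega}$. In particular $\|\mathfrak T\|<^*N^{3/2}$.*

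*Proof.* Let $z=\operatorname{Tr}\omega>0$. Every test has value at most $\lambda/z$ on the state $\omega/z$. So
$$\operatorname{Tr}\mathfrak T\omega=z\int_0^{\lambda/z}t_{\omega/z}(R)\,dR<^*\sqrt{N\lambda z}.$$
Every state satisfies the hypothesis with $\lambda=O(N^2)$. ∎

## 6 Information Missed by Product Tests

### 6.1 Conjugate States

The Gács entropy of a state is $\mathbf H(\psi)=\lceil-\log\operatorname{Tr}\mu\psi\rceil$. A string shares all of its complexity with itself. We show that, up to a logarithmic term, every pure state shares at least half of its entropy with its conjugate. For most states, half is the exact amount.

**Theorem 3 (Conjugate States).**

1. *For every pure state $\psi$ and integer $0\le\ell\le\mathbf H(\psi)$, we have $\mathbf J(\psi:\bar\psi)>^+\ell/2-\mathbf K(\ell/n)$.*
2. *$\mathbf d(\Phi|\mu\otimes\mu)=^+3n/2$.*
3. *Under either $\Lambda$ or $\Lambda_\pm$, the mean of $2^{\mathbf I(\psi:\bar\psi)}$ is $=^*1$, and the mean of $2^{\mathbf J(\psi:\bar\psi)}$ is $=^*2^{n/2}$. For each integer $k\ge0$, with probability $1-O(2^{-k})$,*
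$$\mathbf I(\psi:\bar\psi)\le k,\qquad |\mathbf J(\psi:\bar\psi)-n/2|<^+k .$$

*Proof.* (1) Let $\nu=(\mu+\mu^T)/2$ and $\nu_s=(\mu_s+\mu_s^T)/2$. Then $\nu=\nu^T$ and $\mu/2\le\nu<^*\mu$. Put $\lambda=2^{-\ell}$. From $\ell$ and $\ell/2+O(1)$ bits of advice, find $s$ with $\operatorname{Tr}(\nu-\nu_s)\le\sqrt\lambda$. Let
$$W=\lambda(\lambda I+\nu_s)^{-1}.$$
This matrix is elementary, and $0\le W\le I$. Summing over the eigenvalues $x$ of $\nu_s$,
$$\|W^{1/2}\nu_sW^{1/2}\|_2^2=\sum_x\Big(\frac{\lambda x}{\lambda+x}\Big)^2\le\sum_x\lambda x\le\lambda .$$
Also $\|W^{1/2}(\nu-\nu_s)W^{1/2}\|_2\le\operatorname{Tr}(\nu-\nu_s)\le\sqrt\lambda$. Therefore
$$\langle W|\mu\otimes\mu|W\rangle\le4\langle W|\nu\otimes\nu|W\rangle=4\|W^{1/2}\nu W^{1/2}\|_2^2\le16\lambda .$$
So $|W\rangle\langle W|/(16\lambda)$ is a test. It has a program of weight $>^*2^{-\ell/2-\mathbf K(\ell/n)}$, which gives
$$\mathfrak T>^*2^{\ell/2-\mathbf K(\ell/n)}\,|W\rangle\langle W|.\tag{4}$$
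The inner product of $|W\rangle$ with $|\psi\rangle|\bar\psi\rangle$ is $\langle\psi|W|\psi\rangle$. By Jensen's inequality this is at least $\lambda/(\lambda+\operatorname{Tr}\nu_s\psi)$. Since $\operatorname{Tr}\nu_s\psi<^*2^{-\mathbf H(\psi)}\le\lambda$, the inner product is $>^*1$.

(2) Take $\ell=n$ in (4). Jensen's inequality gives $\operatorname{Tr}W\ge N/2$, so $\langle W|\Phi|W\rangle=(\operatorname{Tr}W)^2/N\ge N/4$. Thus $\operatorname{Tr}\mathfrak T\Phi>^*N^{3/2}$. Corollary 2 gives the reverse inequality.

(3) By (1) and (2), $\operatorname{Tr}\mathfrak C\tau\le3c_0$. By (1), (2) and Corollary 2,
$$\operatorname{Tr}\mathfrak T\tau\le2c_0+\|\mathfrak T\|/N<^*\sqrt N .$$
These bound the two means from above, and Markov's inequality bounds the upper tails.

The mean of $\operatorname{Tr}\mu\psi$ is at most $1/N$, so $\mathbf H(\psi)\ge n-k$ with probability at least $1-2^{-k}$. For $k\le n$, part 1 with $\ell=n-k$ then gives
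$$\mathbf J(\psi:\bar\psi)>^+(n-k)/2-\mathbf K(k)>^+n/2-k.$$
For $k>n$, use Corollary 1. The lower bounds on the means follow from the case $k=1$ and Corollary 1. ∎

### 6.2 The Largest Gap

**Theorem 4 (Two Thirds Law).**

1. *For all states $\sigma$ and $\rho$, we have $3\mathbf J(\sigma:\rho)<^+2n+\mathbf I(\sigma:\rho)$.*
2. *For every integer $0\le j\le n/3$ there is an elementary pure state $\chi$ with*
$$\mathbf I(\chi:\chi)<^+n-3j,\qquad \mathbf J(\chi:\chi)>^+n-j-\mathbf K(j/n).$$

*In particular, taking $j=\lfloor n/3\rfloor$, the maximum of $\mathbf J-\mathbf I$ is $=^+2n/3$.*

The second part needs a separable upper bound on $\mathfrak C$ that can be enumerated. A program for a product test may have entangled intermediate outputs, and the next lemma removes them.

**Lemma 1.** *There is a computable sequence of elementary matrices $\xi_s$, starting at $0$ and with separable increments, whose limit $\xi$ satisfies $\operatorname{Tr}\xi\le1$ and $\mathfrak C<^*N^2\xi$.*

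*Proof.* For each program $q$, freeze the sequence $T_{q,s}$ just before its trace would exceed $c_0N^2$. By (2), this does not affect tests. Let $A_s=\operatorname{Tr}_2T_{q,s}$, $B_s=\operatorname{Tr}_1T_{q,s}$ and $\theta_s=\operatorname{Tr}T_{q,s}$. Put
$$S_{q,s}=\sum_{u\le s,\ \theta_u>0}\frac{A_u\otimes B_u-A_{u-1}\otimes B_{u-1}}{\theta_u}.$$
Each numerator equals $(A_u-A_{u-1})\otimes B_u+A_{u-1}\otimes(B_u-B_{u-1})$, which is separable. The $u$th term has trace $(\theta_u^2-\theta_{u-1}^2)/\theta_u\le2(\theta_u-\theta_{u-1})$. So $\operatorname{Tr}S_{q,s}\le2c_0N^2$.

Moreover $S_{q,s}\ge A_s\otimes B_s/\theta_s$ when $\theta_s>0$. If $T_q$ is a nonzero product test, the right side converges to $T_q$. So we can take $\xi_s=\sum_qw_s(q)S_{q,s}/(2c_0N^2)$. ∎

*Proof of Theorem 4.* (1) For $q\in\mathcal V$, let
$$X_q=\operatorname{Tr}T_q(\sigma\otimes\rho),\qquad A_q=\operatorname{Tr}_2T_q/N,\qquad B_q=\operatorname{Tr}_1T_q/N.$$
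As in Corollary 1, $\operatorname{Tr}A_q\mu$ and $\operatorname{Tr}B_q\mu$ are $O(1)$. So a constant multiple of $A_q\otimes B_q$ is a product test. Since $\sigma,\rho\le I$, both $\operatorname{Tr}A_q\sigma$ and $\operatorname{Tr}B_q\rho$ are at least $X_q/N$. By Proposition 1,
$$\sum_{q\in\mathcal V}w(q)X_q^2<^*N^22^{\mathbf I(\sigma:\rho)}.$$
For every $R>0$ we have $X_q\le\min(X_q,R)+X_q^2/R$. By Theorem 2,
$$2^{\mathbf J(\sigma:\rho)}\le\int_0^Rt_{\sigma\otimes\rho}(u)\,du+\frac1R\sum_{q\in\mathcal V}w(q)X_q^2<^*\sqrt R+\frac{N^22^{\mathbf I(\sigma:\rho)}}R .$$
Choose $R=(N^22^{\mathbf I(\sigma:\rho)})^{2/3}$.

(2) Let $r=4^j$, so that $r\le N/2$. Let $\delta=\sqrt r/N=2^{j-n}$. From $j$ and $n-j+1$ bits of advice, find $s$ with
$$\operatorname{Tr}(\mu-\mu_s)+\operatorname{Tr}(\xi-\xi_s)\le\delta.$$

We choose a subspace that has received little weight by stage $s$. For an isometry $Y:\mathbb C^r\to\mathcal Q_n$, let $\tau_Y$ be the mean of $\chi\otimes\chi$, where $|\chi\rangle=Y|x\rangle$ and $|x\rangle$ is a uniform sign state of $\mathbb C^r$. We claim that some $Y$ satisfies
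$$\|Y^*\mu_sY\|_2<3\delta,\qquad \operatorname{Tr}\xi_s\tau_Y<9/N^2.\tag{5}$$
Let $L$ be the span of the eigenvectors of $\mu_s$ with eigenvalue at most $2/N$. Then $\dim L\ge N/2$, and every isometry into $L$ satisfies the first inequality. If $Y$ is a uniformly random isometry into $L$, then each $Y|x\rangle$ is a uniform unit vector of $L$. So $\mathbb E\tau_Y$ is the maximally mixed state on the symmetric subspace of $L\otimes L$, which is at most $8I/N^2$. This proves the claim.

Elementary isometries are dense, by the Cayley transform. So a search finds an elementary $Y$ satisfying (5).

Let $|v\rangle=\sum_{i=1}^rY|i\rangle\otimes Y|i\rangle$ and $Z=Y^*\mu Y$. Then $\|Z\|_2\le3\delta+\operatorname{Tr}(\mu-\mu_s)\le4\delta$, and
$$\langle v|\mu\otimes\mu|v\rangle=\operatorname{Tr}ZZ^T\le\|Z\|_2^2\le16\delta^2 .$$
So $|v\rangle\langle v|/(16\delta^2)$ is a test. It has a program of weight $>^*\delta\,2^{-\mathbf K(j/n)}$. For every $|\chi\rangle=Y|x\rangle$, the inner product of $|v\rangle$ with $|\chi\rangle|\chi\rangle$ is $\sum_ix_i^2=1$. Hence all these states satisfy
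$$\mathbf J(\chi:\chi)>^+\log(1/\delta)-\mathbf K(j/n)=n-j-\mathbf K(j/n).$$

Next, $\xi-\xi_s$ is a sum of separable matrices of total trace at most $\delta$. So is its compression by $Y\otimes Y$. Inequality (1) in dimension $r$ gives $\operatorname{Tr}(\xi-\xi_s)\tau_Y\le3\delta/r^2$. Thus the mean of $2^{\mathbf I(\chi:\chi)}$ is
$$\operatorname{Tr}\mathfrak C\tau_Y<^*N^2\operatorname{Tr}\xi\tau_Y\le9+3N^2\delta/r^2=9+3\cdot2^{n-3j}.$$
Some $\chi$ does not exceed the mean. It is elementary, because $\sqrt r$ is an integer. ∎

### 6.3 The Halting Sequence

The states just constructed depend on uncomputable advice. We now show that this is necessary for any gap substantially larger than $n/2$.

Let $\mathcal H$ be the halting sequence. For a code $x$ of a pair $(\sigma_x,\rho_x)$ of elementary states, its information about $\mathcal H$ is
$$h(x)=\mathbf K(x/n)-\mathbf K(x/n,\mathcal H).$$

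**Theorem 5 (One Half Law).** *For every code $x$ of a pair of elementary states,*
$$2\mathbf J(\sigma_x:\rho_x)<^+n+\mathbf I(\sigma_x:\rho_x)+10h(x)+4\log n .$$

Under any distribution $p$ computable from $n$, the mean of $2^{h(x)}$ is $O(1)$, since $p(x)<^*\mathbf m(x/n)$. So by Theorem 3, most sign states, paired with themselves, have $h=O(1)$, $\mathbf I=O(1)$ and $\mathbf J=n/2\pm O(1)$. Hence the largest gap among pairs with $h=O(\log n)$ is $n/2\pm O(\log n)$.

**Lemma 2.** *If $\gamma\le\lambda\,\mu\otimes\mu$ has all its eigenvalues in $[N^{-2},16]$, then*
$$\operatorname{Tr}\mathfrak T\gamma^{1/2}\mathfrak T\gamma^{1/2}<^*n^3N\lambda .$$

*Proof.* Round the eigenvalues of $\gamma$ up to powers of two. This does not decrease the left side, and at most doubles $\lambda$. Now $\gamma$ has $m=O(n)$ spectral projections $P_a$. Let $S=\sum_aP_a\mathfrak TP_a$, which commutes with $\gamma$. The pinching inequality [Hayashi, 2002] states that $\mathfrak T\le mS$. So the left side is at most $m^2\operatorname{Tr}S^2\gamma$.

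Let $Q_u$ project onto the eigenvectors of $S$ with eigenvalue above $u$, and let $z_u=\operatorname{Tr}Q_u\gamma$. The matrix $Q_u\gamma$ commutes with each $P_a$ and lies between $0$ and $\gamma$. By Corollary 2,
$$uz_u\le\operatorname{Tr}SQ_u\gamma=\operatorname{Tr}\mathfrak TQ_u\gamma<^*\sqrt{N\lambda z_u}.$$
So $z_u<^*N\lambda/u^2$. Also $z_u\le\operatorname{Tr}\gamma<^*\lambda$, and $z_u=0$ once $u\ge\|\mathfrak T\|$, where $\|\mathfrak T\|=O(N^{3/2})$. Splitting the integral at $u=1$,
$$\operatorname{Tr}S^2\gamma=\int_0^\infty2uz_u\,du<^*nN\lambda .\qquad∎$$

*Proof of Theorem 5.* Write $\mathbf I_x$ and $\mathbf J_x$ for the two informations of the pair $x$. For integers $k\ge1$, let
$$\mathcal B_k=\{x:\ 2\mathbf J_x-\mathbf I_x>n+9k+4\log n\}.$$
We first show that
$$\sum_{x\in\mathcal B_k}\mathbf m(x/n)<^*2^{-k}.\tag{6}$$

Using advice, find a finitely supported rational function $p\le\mathbf m(\cdot/n)$ on codes of pairs that misses at most $2^{-k}$ of their total weight. Then $\mathbf K(p,k/n)<^+2k$. Search for an elementary positive definite matrix $G$ with
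$$G^2\ge I/N+\sum_xp(x)(\sigma_x+\rho_x),\qquad \operatorname{Tr}G^2\le4 .$$
One exists, since the right side of the first inequality has trace at most 3. Let $\gamma=G^2\otimes G^2$. Its eigenvalues lie in $[N^{-2},16]$, and $\gamma<^*2^{4k}\mu\otimes\mu$ by universality.

As in the pretty good measurement [Hausladen and Wootters, 1994], put $A_x=G^{-1}\sigma_xG^{-1}$ and $B_x=G^{-1}\rho_xG^{-1}$. Call $x$ *regular* if $\operatorname{Tr}(A_x+B_x)\mu\le2^k$. Since $\sum_xp(x)(A_x+B_x)\le I$, the codes that are not regular have $p$-weight at most $2^{-k}$. For regular $x$, the matrix $2^{-2k}A_x\otimes B_x$ is a product test, computed from $p$, $k$ and $x$. Proposition 1, with weights $\mathbf m(p,k/n)\mathbf m(x/n)$, gives
$$\sum_{x\text{ regular}}p(x)A_x\otimes B_x<^*2^{4k}\mathfrak C.\tag{7}$$

Fix an integer $j$, and let $\mathcal S$ be the set of regular $x\in\mathcal B_k$ with $\lfloor\mathbf J_x\rfloor=j$. Let $\omega=\sum_{x\in\mathcal S}p(x)\sigma_x\otimes\rho_x$. By (7), $\gamma^{-1/2}\omega\gamma^{-1/2}<^*2^{4k}\mathfrak C$. Apply the Cauchy–Schwarz inequality to $\gamma^{1/4}\mathfrak T\gamma^{1/4}$ and $\gamma^{-1/4}\omega\gamma^{-1/4}$, and then Lemma 2:
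$$(\operatorname{Tr}\mathfrak T\omega)^2\le\operatorname{Tr}(\mathfrak T\gamma^{1/2}\mathfrak T\gamma^{1/2})\operatorname{Tr}(\omega\gamma^{-1/2}\omega\gamma^{-1/2})<^*n^3N2^{8k}\operatorname{Tr}\mathfrak C\omega .$$
By the definition of $\mathcal S$,
$$\operatorname{Tr}\mathfrak T\omega\ge p(\mathcal S)2^j,\qquad \operatorname{Tr}\mathfrak C\omega\le p(\mathcal S)\,\frac{4^{j+1}}{n^4N2^{9k}}.$$
Thus $p(\mathcal S)<^*2^{-k}/n$. By Corollary 1, only $O(n)$ values of $j$ occur. Adding the codes that are not regular and the weight missed by $p$ proves (6).

Next we show that $\mathcal B_k$ is enumerable from $\mathcal H$, uniformly in $k$ and $n$. The complement of $\mathcal V$ is enumerable, so $\mathcal H$ decides $\mathcal V$. For $q\in\mathcal V$, the oracle computes $T_q$ and $w(q)$ to any precision. It also computes $\sum_qw(q)$, so by (2) it computes $\mathfrak T$.

A test $T$ fails to be a product exactly when $(\operatorname{Tr}T)T\ne\operatorname{Tr}_2T\otimes\operatorname{Tr}_1T$. So the programs for such tests are enumerable from $\mathcal H$. Subtracting their contributions from $2^{\mathbf J_x}$ approximates $2^{\mathbf I_x}$ from above. This suffices to enumerate $\mathcal B_k$.

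By (6), the function
$$x\mapsto\sum_{k:\ x\in\mathcal B_k}k^{-2}2^k\,\mathbf m(x/n)$$
has bounded sum, and it is lower computable from $\mathcal H$. So it is $<^*\mathbf m(x/n,\mathcal H)$. Hence $x\in\mathcal B_k$ implies $h(x)>^+k-2\log k>^+9k/10$. Taking the largest such $k$ proves the theorem. If there is no such $k$, the theorem follows from $h(x)>^+0$. ∎

### 6.4 Measurements

An *elementary measurement* is a finite list of elementary matrices $E_x\ge0$ with $\sum_xE_x\le I$, together with elementary $n$ qubit states $\zeta_x$ that record the outcomes. It acts by $\mathcal M\sigma=\sum_x(\operatorname{Tr}E_x\sigma)\zeta_x$. Measuring just one of the two states removes the whole excess of $\mathbf J$ over $\mathbf I$.

**Theorem 6 (Measurement).** *For states $\sigma$ and $\rho$, relativized to an elementary measurement $\mathcal M$,*
$$\mathbf J(\mathcal M\sigma:\rho)<^+\mathbf I(\sigma:\rho).$$

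*Proof.* We have $\mathcal M\mu\le c\mu$ for an integer constant $c$. For $q\in\mathcal V$, let
$$B_{q,x}=\operatorname{Tr}_1[T_q(\zeta_x\otimes I)],\qquad a_{q,x}=\operatorname{Tr}E_x\mu\cdot\operatorname{Tr}B_{q,x}\mu .$$
Both are lower computable, and $\sum_xa_{q,x}=\operatorname{Tr}T_q(\mathcal M\mu\otimes\mu)\le c$. Define $a_{q,x}$ for all programs $q$ by freezing the approximations just before their sum over $x$ would exceed $c$.

For integers $i$ with $2^{-i}<a_{q,x}$, give the triple $(q,x,i)$ the weight $w(q)2^{-i}$. These weights are lower computable, with total at most $2c$. If $q\in\mathcal V$ and $i$ is the least such integer, then $2^{i-1}E_x\otimes B_{q,x}$ is a product test. If $a_{q,x}=0$, then $E_x\otimes B_{q,x}=0$, because $\mu$ is positive definite. By Proposition 1,
$$\sum_{q\in\mathcal V}\sum_xw(q)\,E_x\otimes B_{q,x}<^*\mathfrak C .$$
On $\sigma\otimes\rho$, the left side has the value $2^{\mathbf J(\mathcal M\sigma:\rho)}$. ∎

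Measurement in the standard basis is computable from $n$ and fixes the basis states. So $\mathbf J=^+\mathbf I$ whenever one of the two states is a basis state.

## 7 Algorithmic No-Cloning Theorem

An *$M$-cloner* is a channel $\mathcal E$ from one register to $M$ registers. Its $i$th marginal is $\mathcal E_i$. The outputs may be mixed and entangled with each other.

Our first statement concerns all states. When there are enough receivers, the average receiver keeps none of the excess of $\mathbf J$ over $\mathbf I$.

**Theorem 7 (No Broadcasting).** *Let $M\ge2^{4n}$. For states $\sigma$ and $\rho$, relativized to an elementary $M$-cloner,*
$$\frac1M\sum_{i=1}^M2^{\mathbf J(\mathcal E_i\sigma:\rho)}<^*2^{\mathbf I(\sigma:\rho)}.$$

*Proof.* Let $\mathcal N=\frac1M\sum_i\mathcal E_i$, so that the left side is $\operatorname{Tr}D_\rho\,\mathcal N\sigma$. Let $\omega=(\mathrm{id}\otimes\mathcal N)\Phi$. Then $\mathcal N\sigma=N\operatorname{Tr}_1[\omega(\sigma^T\otimes I)]$ and $\operatorname{Tr}_2\omega=I/N$.

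Randomly permuting the outputs of $\mathcal E$ shows that $\omega$ extends to a state on $1+M$ registers that is invariant under permutations of the last $M$. By Theorem II.7′ of [Christandl et al., 2007], every such $\omega$ is within $4N^2/M$ of a separable state in trace norm. So a search finds finitely many elementary matrices $A_x\ge0$ and elementary states $\zeta_x$ with
$$\Big\|\omega-\sum_xA_x\otimes\zeta_x\Big\|_1<5/N^2 .$$
Then $\sum_xA_x\le6I/N$. So the matrices $E_x=NA_x^T/6$ and the states $\zeta_x$ form an elementary measurement $\mathcal M$, and $\|\mathcal N\sigma-6\mathcal M\sigma\|_1\le5/N$. By Corollary 1 and Theorem 6,
$$\operatorname{Tr}D_\rho\,\mathcal N\sigma\le6\cdot2^{\mathbf J(\mathcal M\sigma:\rho)}+O(1)<^*2^{\mathbf I(\sigma:\rho)}.\qquad∎$$

For the states of Theorem 3 we obtain a sharp bound for every $M$, with no computability assumption on the cloner. It rests on the following lemma. Its first step is like the one used in [Tomamichel et al., 2013], and its second step is a form of the operator inequality of [Lin et al., 2023].

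**Lemma 3.** *Let $X\ge0$ act on two registers. On registers $A_1,\dots,A_M,B$, let $X_i$ be $X$ acting on $A_iB$. Then*
$$\Big\|\sum_iX_i\Big\|\le\|X\|+(M-1)\|\operatorname{Tr}_2X\|.$$

*Proof.* The left side is the norm of the Hermitian block matrix with blocks $X_i^{1/2}X_j^{1/2}$. This is at most the largest row sum of the norms of the blocks. So it suffices to show that $\|X_1^{1/2}X_2^{1/2}\|\le\|\operatorname{Tr}_2X\|$.

Write $X=\sum_a|u_a\rangle\langle u_a|$, with $|u_a\rangle=\sum_{i,j}u_a(i,j)|i\rangle|j\rangle$. Define $U|i\rangle=\sum_{a,j}\overline{u_a(i,j)}\,|a\rangle|j\rangle$. Then $U^*U=\operatorname{Tr}_2X$.

Let $L_1$ be the matrix with columns $|u_a\rangle_{A_1B}|k\rangle_{A_2}$, and $L_2$ the matrix with columns $|i\rangle_{A_1}|u_b\rangle_{A_2B}$. Then $X_1=L_1L_1^*$ and $X_2=L_2L_2^*$ on $A_1A_2B$. So $\|X_1^{1/2}X_2^{1/2}\|=\|L_1^*L_2\|$, and
$$(L_1^*L_2)_{(a,k),(i,b)}=\sum_j\overline{u_a(i,j)}\,u_b(k,j).$$
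This map first applies $U$ to the index $i$, producing $(a,j)$. It then applies $U^*$ to $(b,j)$, producing $k$. Its norm is therefore at most $\|U\|^2$. ∎

**Theorem 8 (No-Cloning).**

1. *For every $M$-cloner, computable or not,*
$$\int\sum_{i=1}^M2^{\mathbf J(\mathcal E_i\psi:\bar\psi)}\,d\Lambda<^*2^{n/2}+M .$$
*The same holds for $\Lambda_\pm$. Up to a constant factor, the bound is attained by giving $\psi$ to one receiver and $|0^n\rangle$ to the others.*
2. *For every 2-cloner, computable or not,*
$$\int\operatorname{Tr}\big[(D_{\bar\psi}\otimes D_{\bar\psi})\,\mathcal E\psi\big]\,d\Lambda<^*2^{n/2}.$$

When the output in part 2 is a product $\alpha\otimes\beta$, the integrand is $2^{\mathbf J(\alpha:\bar\psi)+\mathbf J(\beta:\bar\psi)}$. Two true copies would give an integral $>^*2^n$. In this sense the two outputs together hold no more than the $n/2$ bits of the input.

*Proof.* (1) Let $X=\mathfrak T$ in Lemma 3. The integral equals $\operatorname{Tr}\big[(\sum_iX_i)(\mathcal E\otimes\mathrm{id})\tau\big]$. By inequality (1), it is at most
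$$2\sum_i\operatorname{Tr}\mathfrak T\big(\mathcal E_i(I/N)\otimes I/N\big)+\frac1N\Big\|\sum_iX_i\Big\| .$$
The first term is $O(M)$ by Corollary 1. By Lemma 3 and Corollaries 1 and 2, the second term is $<^*(N^{3/2}+MN)/N$. For the stated cloner, one receiver contributes $>^*2^{n/2}$ by Theorem 3. Each of the others contributes $>^*1$ by Corollary 1.

(2) Let $P=(I+\pi_{23})/2$. The projection onto the symmetric subspace of three registers is $P(I+2\pi_{12})P/3$. Dividing it by $\binom{N+2}3$ gives $\int\bar\psi^{\otimes3}d\Lambda$. Transposing the first register turns $\pi_{12}$ into $N\Phi_{12}$. Also $PCP\le(C+\pi_{23}C\pi_{23})/2$ for every $C\ge0$. Therefore
$$\int\psi\otimes\bar\psi\otimes\bar\psi\,d\Lambda=\frac{2P(I+2N\Phi_{12})P}{N(N+1)(N+2)}\le\frac{2(I+N\Phi_{12}+N\Phi_{13})}{N^3}.$$
Apply $\mathcal E$ to register 1, producing $A_1A_2$. The integral in the statement is the trace of the result against $\mathfrak T\otimes\mathfrak T$. Here one factor acts on $A_1$ and register 2, and the other on $A_2$ and register 3.

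The term $I/N^3$ contributes at most $\|\operatorname{Tr}_2\mathfrak T/N\|^2=O(1)$. The term $N\Phi_{12}/N^3$ is $1/N$ times the product of the state $\Phi$ with a maximally mixed register 3. It contributes at most
$$\frac1N\,\|\mathfrak T\|\,\|\operatorname{Tr}_2\mathfrak T/N\|<^*\sqrt N .$$
The last term is bounded in the same way. ∎

## 8 Discussion

For strings, Levin's deficiency of independence recovers the usual mutual information. For quantum states it takes new values. By Theorem 3, $n$ maximally entangled pairs of qubits have deficiency $3n/2$, while their von Neumann mutual information is $2n$. Is there a formula for the growth rate of $\mathbf d(\omega^{\otimes n}|\mu\otimes\mu)$ for a general two qubit state $\omega$?

Both $\mathbf I$ and $\mathbf J$ are logarithms of expected values, so both count rare outcomes. Read as a projective measurement, the test of Theorem 4 accepts $\chi\otimes\chi$ with probability $4^{-j}$, and it produces a gap of about $2j$ bits. Must a gap of $g$ bits on a product state come from outcomes of probability about $2^{-g}$ or less?

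Theorem 7 uses $2^{4n}$ receivers, whereas $2^{n/2}$ suffice on average for conjugate states. What is the least number that works for all states? Finally, what replaces the two thirds law for three or more states?

## References

C. Bennett, D. DiVincenzo, C. Fuchs, T. Mor, E. Rains, P. Shor, J. Smolin, and W. Wootters. Quantum Nonlocality without Entanglement. *Physical Review A*, 59, 1999.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

F. Brandão, M. Piani, and P. Horodecki. Generic Emergence of Classical Features in Quantum Darwinism. *Nature Communications*, 6, 2015.

M. Christandl, R. König, G. Mitchison, and R. Renner. One-and-a-Half Quantum de Finetti Theorems. *Communications in Mathematical Physics*, 273, 2007. arXiv:quant-ph/0602130.

S. Epstein. Algorithmic No-Cloning Theorem. *IEEE Transactions on Information Theory*, 65(9), 2019. arXiv:1808.04213.

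S. Epstein. On the Algorithmic Content of Quantum Measurements. arXiv:2102.03905, 2021.

S. Epstein. A Quantum EL Theorem. arXiv:2301.08348, 2023.

S. Epstein. Semi-Classical Subspaces, The No Synchronization Law, and More. arXiv:2407.18201, 2024.

P. Gács. Quantum Algorithmic Entropy. *Journal of Physics A*, 34(35), 2001.

N. Gisin and S. Popescu. Spin Flips and Quantum Information for Antiparallel Spins. *Physical Review Letters*, 83, 1999.

P. Hausladen and W. Wootters. A "Pretty Good" Measurement for Distinguishing Quantum States. *Journal of Modern Optics*, 41, 1994.

M. Hayashi. Optimal Sequence of Quantum Measurements in the Sense of Stein's Lemma in Quantum Hypothesis Testing. *Journal of Physics A*, 35, 2002.

L. Levin. Randomness Conservation Inequalities; Information and Independence in Mathematical Theories. *Information and Control*, 61(1), 1984.

L. Levin. Forbidden Information. *Journal of the ACM*, 60(2), 2013.

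M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

T.-C. Lin, I. Kim, and M.-H. Hsieh. A New Operator Extension of Strong Subadditivity of Quantum Entropy. *Letters in Mathematical Physics*, 113, 2023.

M. Piani, P. Horodecki, and R. Horodecki. No-Local-Broadcasting Theorem for Multipartite Quantum Correlations. *Physical Review Letters*, 100, 2008.

M. Tomamichel, S. Fehr, J. Kaniewski, and S. Wehner. A Monogamy-of-Entanglement Game with Applications to Device-Independent Quantum Cryptography. *New Journal of Physics*, 15, 2013.

W. Wootters and W. Zurek. A Single Quantum Cannot Be Cloned. *Nature*, 299, 1982.
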